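# Symmetric Logarithmic Penalties Are Dense in Location Families but Rigid in Regular Location-Scale Families on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper loss function is minimized in expectation by the true distribution, yet it can charge different amounts for two opposite forecasting errors. Buchweitz, Romano and Tibshirani showed that logarithmic loss does so in many exponential families, and that it treats opposite shifts equally when the target density is symmetric. We determine how much of this asymmetry is unavoidable. If only the location or only the scale is misspecified, then every density on the line is a total variation limit of densities for which opposite errors cost exactly the same. If location and scale are misspecified jointly, there is a lower bound. For any density on the line whose expected absolute losses are locally bounded in the two parameters, the largest gap between opposite errors lies between $\frac13\log(1+\delta/2)$ and $6\delta$, where $\delta$ is the uniform distance from the log-density to the Cauchy log-densities. Both bounds have the optimal order. In two or more dimensions, with a scalar scale parameter, the exceptional family is no longer unique: for every norm, we construct a location-scale family with exactly symmetric penalties whose tail contours are given by that norm.

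## 1 Introduction

A probabilistic forecast reports a distribution for a quantity that has yet to be observed, and it is usually judged by a proper loss function (Gneiting and Raftery, 2007). Propriety identifies the best forecast. It says little about how wrong forecasts are ordered, although this ordering decides most comparisons made in practice.

Buchweitz, Romano and Tibshirani (2025) studied the ordering through pairs of opposite errors, such as doubling and halving the scale. For most losses they considered, the outcome does not depend on the target. In every scale family, continuous ranked probability loss prefers the sharper forecast, quadratic loss prefers the flatter one, and spherical loss is indifferent.

For logarithmic loss, the outcome does depend on the target. Their Theorem 2 gives the preferred direction in a list of exponential families. Their Theorem 3 shows that opposite shifts cost the same if the target is symmetric, and they explain the unequal costs seen in their data by skewness. They also point out that the Cauchy scale family has no preferred direction. This leaves two questions:

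1. Does the overall shape of a target, for instance a pronounced skew, force logarithmic loss to penalize asymmetrically?
2. When asymmetry is forced, how large must it be?

The answers depend on whether one parameter is misspecified or two, and on the dimension.

### 1.1 Summary of main results

Let $Y$ have distribution $G$ and density $g$, and let $G_{\mu,\sigma}$ be the distribution of $\mu+\sigma Y$. We write $\ell(F,G)$ for the expected logarithmic loss of a forecast $F$ against the target $G$. The first result (Section 3.1) concerns a single parameter.

**Theorem 1 (Location family, scale family).** *Let $f$ be any probability density on $\mathbb R$, and let $\varepsilon>0$.*

- *There is a density $g$ with $\int|g-f|<\varepsilon$ such that $\ell(G_{\mu,1},G)=\ell(G_{-\mu,1},G)$ for all $\mu\in\mathbb R$. It can be taken to be a normal density times the exponential of a bounded smooth function.*
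- *There is a density $g$ with $\int|g-f|<\varepsilon$ such that $\ell(G_{0,\sigma},G)=\ell(G_{0,1/\sigma},G)$ for all $\sigma>0$. If $f$ is even, this $g$ can be chosen to satisfy the location equality as well.*

*All of these expected losses are finite.*

Symmetry of the target is thus far from necessary for symmetric location penalties. For example, $g$ may be as close to an exponential density as we please. Likewise, the strict scale preferences in the normal, Laplace and gamma families do not extend to any total variation neighborhood of those distributions.

Next, let both parameters vary. The error opposite to $y\mapsto\mu+\sigma y$ is the inverse map, whose parameters are $(-\mu/\sigma,1/\sigma)$. For $\sigma\ne1$, the two forecasts stretch and shrink the target by the same factor about the point $\mu/(1-\sigma)$. Define the *asymmetry* of $G$ and its *distance from the Cauchy family* by
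$$
\mathcal A(G)=\sup_{\mu\in\mathbb R,\ \sigma>0}\big|\ell(G_{\mu,\sigma},G)-\ell(G_{-\mu/\sigma,1/\sigma},G)\big|,
\qquad
\delta(G)=\inf_{c}\|\log g-\log c\|_\infty ,
$$
where $c$ ranges over Cauchy densities of all locations and scales.

We call $G$ *regular* if $\mathbb E|\log g(\mu+\sigma Y)|$ is bounded on compact sets of $(\mu,\sigma)$. This requires $g>0$ almost everywhere, but no smoothness and no finite mean. The normal, asymmetric Laplace, logistic, Gumbel and Student distributions are regular. The second result (Sections 3.2 and 4) is a lower bound on the asymmetry, with a companion upper bound.

**Theorem 2 (Location-scale family).** *For every regular $G$ on $\mathbb R$,*
$$
\frac13\log\Big(1+\frac{\delta(G)}2\Big)\le\mathcal A(G)\le6\,\delta(G).
$$
*Moreover, there is an absolute constant $C$ such that:*

- *some regular $G$ with arbitrarily large finite $\delta(G)$ have $\mathcal A(G)\le2\log\delta(G)+C$;*
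- *some regular $G$ with arbitrarily large finite $\delta(G)$ have $\mathcal A(G)\ge\delta(G)/3-C$.*

For small $\delta$ the two bounds agree up to a constant factor, and for large $\delta$ each has the optimal order. Among regular targets, the asymmetry is finite exactly when $(1+x^2)g(x)$ is essentially bounded above and away from zero, and it vanishes only for Cauchy targets. The proof attaches a closed convex curve to each regular target of finite asymmetry. Up to a factor of three, $\mathcal A(G)$ is the logarithm of the ratio between the largest and smallest curvature of this curve.

The third result (Section 3.3) shows that no single family plays the role of the Cauchy in higher dimensions.

**Theorem 3 (Multivariate family).** *For every norm $\|\cdot\|$ on $\mathbb R^n$, there is a regular $G$ with a continuous positive density $g$ such that $\|x\|^{2n}g(x)$ has a finite positive limit as $\|x\|\to\infty$, and*
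$$
\ell(G_{\mu,\sigma},G)=\ell(G_{-\mu/\sigma,1/\sigma},G)\quad\text{for all }\mu\in\mathbb R^n\text{ and all scalars }\sigma>0.
$$

The tail of $g$ determines the norm up to a constant factor. Norms that are not linearly isometric therefore give targets that are not affine images of one another, and for $n\ge2$ there is a continuum of such norms.

### 1.2 Structure of this paper

Section 2 fixes notation and proves two short lemmas. Section 3 proves Theorem 1, the inequalities of Theorem 2, and Theorem 3. Section 4 gives the examples that complete Theorem 2. Section 5 discusses limitations and open questions.

### 1.3 Related literature

Equal logarithmic penalties for opposite errors amount to symmetry of the Kullback–Leibler (KL) divergence within a family. The closest earlier work in that language is Nielsen (2019), who wrote this symmetry as an integral equation for $g$ and verified it for even location families and the Cauchy scale family. Chyzak and Nielsen (2019) verified it for the full Cauchy family. Nielsen and Okamura (2021) extended this to all $f$-divergences, and asked in their Remark 4 whether that property characterizes the Cauchy family. For regular densities, a positive answer follows from the case $\mathcal A=0$ of Theorem 2. We are not aware of an earlier quantitative bound, or of earlier versions of Theorems 1 and 3.

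Proper losses whose divergence is symmetric on all pairs of distributions are kernel scores, up to equivalence; see Waghmare and Ziegel (2025). Our constructions choose the target so that logarithmic loss behaves like a kernel score along one family.

Several tools are borrowed:

- Theorem 1 uses uniqueness of phase retrieval for separated supports, an idea due to Crimmins and Fienup (1983), and a convergence argument of Csiszár (1975).
- Theorem 2 uses the correspondence between the nonlocal Liouville equation and plane curves developed by Da Lio, Martinazzi and Rivière (2015), who also used it to classify the solutions of constant curvature. It also uses the rolling theorem of Blaschke (1916) and an integrability argument of Brezis and Merle (1991).
- For the Euclidean norm, the functional behind Theorem 3 is that of the logarithmic Hardy–Littlewood–Sobolev inequality (Carlen and Loss, 1992; Beckner, 1993). Our existence proof follows ideas of Aubin (1979) and Lions (1985).

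We prove the versions that we need.

## 2 Preliminaries

Throughout, $Y'$ is an independent copy of $Y$, and $|\cdot|$ is the Euclidean norm. We write $u_+$ and $u_-$ for the positive and negative parts of a function $u$, and $\operatorname{osc}u$ for its essential supremum minus its essential infimum. The letter $C$ denotes finite constants that may change from line to line.

### 2.1 Logarithmic loss

A forecast $F$ with density $f$ has expected logarithmic loss $\ell(F,G)=-\mathbb E\log f(Y)$. Put $s=-\log g$. For a regular target on $\mathbb R^n$, the gap between opposite errors is
$$
\begin{aligned}
\Delta(\mu,\sigma)&=\ell(G_{-\mu/\sigma,1/\sigma},G)-\ell(G_{\mu,\sigma},G)\\
&=\mathbb E\,s(\mu+\sigma Y)-\mathbb E\,s\Big(\frac{Y-\mu}\sigma\Big)-2n\log\sigma .
\end{aligned}\tag{1}
$$
It also equals $\mathrm{KL}(G_{\mu,\sigma}\|G)-\mathrm{KL}(G\|G_{\mu,\sigma})$. The first lemma says that the logarithmic potential of the target contributes nothing to this gap.

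**Lemma 1.** *Let $G$ be regular on $\mathbb R^n$, with $\mathbb E\log(1+|Y|)<\infty$. Suppose that $s(x)=2n\,\mathbb E\log\|x-Y\|+r(x)$ for a norm $\|\cdot\|$ and a bounded function $r$. Then*
$$
\Delta(\mu,\sigma)=\mathbb E\,r(\mu+\sigma Y)-\mathbb E\,r\big((Y-\mu)/\sigma\big).
$$
*In particular, $|\Delta|\le\operatorname{osc}r$.*

*Proof.* The terms of (1) that do not involve $r$ sum to
$$
2n\,\mathbb E\log\|\mu+\sigma Y-Y'\|-2n\,\mathbb E\log\|Y-\mu-\sigma Y'\|.
$$
Fubini's theorem applies because the positive parts are integrable, and both terms are finite by regularity. Exchanging $Y$ and $Y'$ shows that they are equal. ∎

### 2.2 Entropy minimization

Fix a probability measure $m$ on a Polish space. The map $P\mapsto\mathrm{KL}(P\|m)$ is convex and weakly lower semicontinuous, and its sublevel sets are weakly compact (Dupuis and Ellis, 1997, Lemma 1.4.3). Both of our constructions minimize a perturbation of this map.

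**Lemma 2.** *Let $\mathcal P=\{Q:\mathrm{KL}(Q\|m)<\infty\}$, let $\Psi:\mathcal P\to\mathbb R$, and let $P$ minimize $\mathrm{KL}(\cdot\|m)+\Psi$ over $\mathcal P$. Suppose there is a bounded function $V$ such that, for every $Q\in\mathcal P$,*
$$
\Psi\big((1-t)P+tQ\big)=\Psi(P)+t\int V\,d(Q-P)+o(t)\quad\text{as }t\downarrow0.
$$
*Then $dP/dm$ is proportional to $e^{-V}$.*

*Proof.* Compare $P$ with $(1-t)P+tQ$, use convexity of KL, divide by $t$, and let $t\downarrow0$. This gives
$$
\mathrm{KL}(P\|m)+\int V\,dP\le\mathrm{KL}(Q\|m)+\int V\,dQ .
$$
When $dQ/dm\propto e^{-V}$, the left side minus the right side is $\mathrm{KL}(P\|Q)$. Hence $P=Q$. ∎

## 3 Main results

We treat one-parameter families first, then location-scale families on the line, and finally multivariate families.

### 3.1 Location families and scale families

Opposite shifts cost the same whenever $s$ is the convolution of $g$ with an even function. By Lemma 2, densities of this kind arise from entropy minimization with a penalty that depends only on the distribution of $Y-Y'$. Equivalently, the penalty depends only on the modulus of the characteristic function $\widehat G$. To steer the minimizer toward a prescribed density, we need that density to be recoverable from this modulus. A small distant bump ensures this.

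**Lemma 3.** *Let $F=F_1+F_2$, where $F_1$ is a positive measure of mass $1-\eta$ on $[0,1]$, $F_2$ is uniform of mass $\eta$ on $[10,11]$, and $0<\eta<1$. If a probability measure $P$ satisfies $|\widehat P|=|\widehat F|$, then $P$ is a translate of $F$ or of its reflection.*

*Proof.* The difference of two independent draws has the same distribution under $P$ as under $F$. Hence any two points in the support of $P$ are at distance at most $1$, or at distance between $9$ and $11$, and the second case occurs.

Being within distance $1$ is therefore an equivalence relation on the support. It has exactly two classes, since three would produce a distance of at least $18$. Write $P=P_1+P_2$ accordingly, with $P_2$ on the right. Restricting the distribution of the difference to $[-1,1]$ and to $[9,11]$ gives
$$
|\widehat P_1|^2+|\widehat P_2|^2=|\widehat F_1|^2+|\widehat F_2|^2,
\qquad
\widehat P_2\overline{\widehat P_1}=\widehat F_2\overline{\widehat F_1}.\tag{2}
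$$
It follows that
$$
\big(|\widehat P_1|^2-|\widehat F_2|^2\big)\big(|\widehat P_2|^2-|\widehat F_2|^2\big)=0.
$$
Both factors are real analytic, so one of them vanishes identically. Reflecting $P$ exchanges the two factors, so we may assume $|\widehat P_2|=|\widehat F_2|$.

Then $P_2$ has mass $\eta$, and by Plancherel's theorem it has a density whose square integrates to $\eta^2$. It is supported in an interval of length one. Equality thus holds in the Cauchy–Schwarz inequality, and $P_2$ is uniform on that interval. After a translation, $P_2=F_2$. Since $\widehat F_2$ has isolated zeros, (2) gives $P_1=F_1$. ∎

*Proof of Theorem 1.* We begin with location. Bounded densities of compact support are dense among all densities in $L^1$, and the claim is unaffected by affine changes of variable. We may therefore assume that $f$ is bounded and has the form in Lemma 3, up to a translation that gives it mean zero. Let $F$ be its distribution.

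Let $\Gamma$ be the standard normal distribution and $\varphi$ its density. Define
$$
\Pi(P)=\int\big(|\widehat P(u)|^2-|\widehat F(u)|^2\big)^2\varphi(u)\,du .
$$
This functional is weakly continuous, and it is invariant under translation and reflection. Hence, for each positive integer $j$, the functional $\mathrm{KL}(\cdot\|\Gamma)+j\Pi$ has a minimizer $G_j$.

*Each minimizer has symmetric penalties.* Fix $j$ and write $G=G_j$. Since $\mathrm{KL}(G\|\Gamma)$ is finite, $Y$ has finite variance. Translation by $\mu$ changes the objective by $\mu\,\mathbb EY+\mu^2/2$, so $\mathbb EY=0$.

Expanding $\Pi$ along mixtures shows that Lemma 2 applies with $V(x)=\mathbb E\,k(x-Y)$, where
$$
k(x)=4j\int\big(|\widehat G(u)|^2-|\widehat F(u)|^2\big)\cos(ux)\,\varphi(u)\,du .
$$
The function $k$ is even, and it is bounded together with all its derivatives. Thus $g\propto\varphi e^{-V}$ has the stated form, and
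$$
\ell(G_{\mu,1},G)=\tfrac12\mu^2+\mathbb E\,k(Y-Y'-\mu)+\text{constant}.
$$
This is finite. It is even in $\mu$, because $k$ is even and $Y-Y'$ is symmetric.

*The minimizers approach $F$.* Comparison with $F$ gives
$$
\mathrm{KL}(G_j\|\Gamma)+j\Pi(G_j)\le\mathrm{KL}(F\|\Gamma)<\infty.\tag{3}
$$
Along a subsequence, $G_j$ therefore converges weakly to some $P$ with $\Pi(P)=0$ and $\mathrm{KL}(P\|\Gamma)\le\mathrm{KL}(F\|\Gamma)$. By Lemma 3, $P$ is a translate of $F$ or of its reflection. The translation is zero, since any other would increase the KL divergence. Reflections of minimizers are minimizers, so we may assume $P=F$.

Let $M_j=(G_j+F)/2$, which also converges weakly to $F$. Expanding the logarithms gives
$$
\mathrm{KL}(G_j\|M_j)+\mathrm{KL}(F\|M_j)=\mathrm{KL}(G_j\|\Gamma)+\mathrm{KL}(F\|\Gamma)-2\,\mathrm{KL}(M_j\|\Gamma).
$$
By (3) and lower semicontinuity, the right side has limit superior at most zero. Pinsker's inequality now shows that $G_j\to F$ in total variation. This proves the first claim.

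*Scale.* Let $X$ have density $f$, and let $p_\pm=\mathbb P(\pm X>0)$. For each sign of positive probability, apply the first claim to the conditional density of $\log|X|$ given that sign. Call the resulting distribution $Q^\pm$ and its density $q_\pm$. Set
$$
g(x)=p_\pm\,\frac{q_\pm(\log|x|)}{|x|}\quad\text{for }\pm x>0 .
$$
Then $\int|g-f|<\varepsilon$, and
$$
\ell(G_{0,\sigma},G)=\sum_\pm p_\pm\,\ell\big(Q^\pm_{\log\sigma,1},Q^\pm\big)+\text{constant},
$$
which is finite and even in $\log\sigma$.

If $f$ is even, take $q_+=q_-$. Then $g$ is even and bounded, $Y$ has all moments, and $|s(x)|\le C(1+\log^2|x|)$. Hence $\mathbb E\,s(Y-\mu)$ is finite, and replacing $Y$ by $-Y$ shows that it is even in $\mu$. ∎

### 3.2 Location-scale families

In this subsection $n=1$. When $\mathbb E\log(1+|Y|)<\infty$, define
$$
U(x)=2\,\mathbb E\log|x-Y|,\qquad r=s-U,\qquad\omega(G)=\operatorname{osc}r .
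$$
Otherwise set $\omega(G)=\infty$. Both $\omega$ and $\delta$ are unchanged when $G$ is replaced by $G_{\mu,\sigma}$.

Lemma 1 gives $\mathcal A\le\omega$. To reverse this inequality we will let $\sigma\to0$ in (1), which requires a bound on the growth of $s$.

**Lemma 4.** *If $G$ is regular and $\mathcal A(G)<\infty$, then $\mathbb E\log(1+|Y|)<\infty$ and*
$$
\int_{-R}^R|s|\le CR\log R\quad\text{for all }R\ge2 .
$$

*Proof.* By Jensen's inequality, for $y\ne0$,
$$
\int_1^2s(\sigma y)\,d\sigma\ge-\log\int_1^2g(\sigma y)\,d\sigma\ge\log|y| .
$$
Regularity therefore gives the logarithmic moment. It also gives local integrability of $s$, because
$$
\mathbb P(|Y|\le R)\int_{-R}^R|s|\le\int_{-2R}^{2R}\mathbb E|s(\mu+Y)|\,d\mu .
$$
Since $s_-\le g$, we have $\int s_-\le1$. It remains to bound $I(R)=\int_{-R}^Rs_+$.

Let $p_R=\mathbb P(|Y|>\sqrt R)$, and take $R\ge100$ so large that $p_R\le1/18$. Define
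$$
T(\sigma)=\mathbb E\Big[\mathbf 1\{|Y|>10R\}\int_{-R}^Rs_+(\mu+\sigma Y)\,d\mu\Big].
$$
On the event in the indicator, $\mu+\sigma Y=(\sigma+\mu/Y)Y$ with $|\mu/Y|\le1/10$. Hence
$$
\int_{1/8}^{1/4}T(\sigma)\,d\sigma\le2R\int_{1/40}^1\mathbb E\,s_+(\tau Y)\,d\tau\le CR .
$$
Choose $\sigma\in[1/8,1/4]$ with $T(\sigma)\le CR$. Put $R'=(R-\sqrt R)/\sigma$, so that $3.6R\le R'\le8R$.

Now integrate the inequality $\Delta(\mu,\sigma)\ge-\mathcal A(G)$ over $|\mu|\le R$:
$$
\sigma\,\mathbb E\int_{(Y-R)/\sigma}^{(Y+R)/\sigma}s\ \le\ \mathbb E\int_{\sigma Y-R}^{\sigma Y+R}s+CR .
$$
The left side is at least $\sigma\big((1-p_R)I(R')-1\big)$. On the right, split according to whether $|Y|\le\sqrt R$, $\sqrt R<|Y|\le10R$, or $|Y|>10R$. In the middle case the range of integration lies in $[-3.5R,3.5R]$. The expectation is thus at most $I(R+\sqrt R)+p_RI(R')+T(\sigma)$. Since $\sigma\ge1/8$, we obtain
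$$
\sigma(1-9p_R)\,I(R')\le I(R+\sqrt R)+CR,
$$
and hence
$$
\frac{I(R')}{R'}\le\big(1+Cp_R+CR^{-1/2}\big)\frac{I(R+\sqrt R)}{R+\sqrt R}+C.\tag{4}
$$

Start from a large $R_0$, and define $R_{k+1}$ by $R_{k+1}+\sqrt{R_{k+1}}=R_k'$. Then $3R_k\le R_{k+1}\le8R_k$. The logarithmic moment gives $\sum_k(p_{R_k}+R_k^{-1/2})<\infty$. Iterating (4) therefore yields $I(R_k)\le C(k+1)R_k$, and monotonicity of $I$ completes the proof. ∎

The next lemma is the main step of the lower bound. Since $s(x)-2\log|x|$ need not converge at infinity, we average over scales before taking a limit.

**Lemma 5.** *If $G$ is regular, then $\omega(G)\le3\mathcal A(G)$.*

*Proof.* Assume $\mathcal A=\mathcal A(G)<\infty$. Let $Z$ be uniform on a bounded interval and independent of $Y$, and put $W=Y-Z$. Taking $\mu=Z$ and $\sigma=e^{-t}$ in (1) gives
$$
\big|\mathbb E\,s(Z+e^{-t}Y)-\mathbb E[s(e^tW)-2t]\big|\le\mathcal A.\tag{5}
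$$
We average (5) against the density $\epsilon e^{-\epsilon t}$ on $t>0$, where $0<\epsilon\le1$, and let $\epsilon\to0$. The constants below do not depend on $\epsilon$.

*The first term.* The function $x\mapsto\mathbb E\,s(Z+x)$ is continuous. The function $h(x)=\mathbb E|s(Z+x)|$ is locally bounded and inherits the growth bound of Lemma 4. Thus $\int_u^{u+1}h(\pm e^t)\,dt\le C(1+u_+)$ for all real $u$, and so
$$
\epsilon\int_0^\infty e^{-\epsilon t}h(e^{-t}y)\,dt\le C(1+\log_+|y|).
$$
By dominated convergence, the average of the first term in (5) tends to $\mathbb E\,s(Z)$.

*The second term.* Let $S_\pm(t)=s(\pm e^t)$. By Lemma 4,
$$
\int_u^{u+1}|S_\pm|\le C(1+u)\quad\text{for }u\ge0.\tag{6}
$$
Define
$$
k_\epsilon(w)=\epsilon\int_0^\infty e^{-\epsilon t}\big(s(e^tw)-2t\big)\,dt,
\qquad a_\pm^\epsilon=k_\epsilon(\pm1),
\qquad b^\epsilon_\pm=2+\epsilon a_\pm^\epsilon .
$$
By (6), the numbers $b_\pm^\epsilon$ are bounded. For $w=\pm e^v$, a change of variable gives
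$$
k_\epsilon(w)-a_\pm^\epsilon=b_\pm^\epsilon\,\frac{e^{\epsilon v}-1}\epsilon-\epsilon\int_0^ve^{\epsilon(v-t)}S_\pm(t)\,dt.\tag{7}
$$
We bound the absolute value of (7) in three ranges.

- For $v<0$, it is at most $C|v|+\int_v^0|S_\pm|$. This is integrable over $|w|<1$, by Fubini's theorem and local integrability of $s$.
- For $0\le v\le1/\epsilon$, it is at most $Cv+C\epsilon(1+v)^2\le C(1+v)$, by (6).
- For $v>1/\epsilon$, the definition and (6) give $|k_\epsilon(w)|+|a_\pm^\epsilon|\le C(v+1/\epsilon)\le Cv$.

Since $W$ has a bounded density and a logarithmic moment, these bounds supply an integrable dominating function. The same estimates with $|s|$ in place of $s$ justify Fubini's theorem, so the average of the second term in (5) is $\mathbb E\,k_\epsilon(W)$.

*The limit.* Choose a sequence $\epsilon\to0$ along which $b_\pm^\epsilon\to b_\pm$. Then (7) tends to $b_\pm\log|w|$, and (5) yields
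$$
\limsup_{\epsilon\to0}\Big|\mathbb E\,s(Z)-\mathbb E\big[b_{\operatorname{sign}W}\log|W|\big]-a_+^\epsilon\,\mathbb P(W>0)-a_-^\epsilon\,\mathbb P(W<0)\Big|\le\mathcal A .
$$
Apply this to two intervals that give different values of $\mathbb P(W>0)$. It follows that $a_+^\epsilon$ and $a_-^\epsilon$ are both bounded along the sequence. Hence $b_\pm=2$, and along a further subsequence $a_\pm^\epsilon\to a_\pm$. These limits do not depend on the interval, so Lebesgue's differentiation theorem gives
$$
\big|r(x)-a_+\mathbb P(Y>x)-a_-\mathbb P(Y<x)\big|\le\mathcal A\quad\text{for almost every }x.\tag{8}
$$

It remains to compare $a_+$ and $a_-$. By definition,
$$
a_+^\epsilon=\epsilon\int_0^\infty e^{-\epsilon t}r(e^t)\,dt+2\,\mathbb E\Big[\epsilon\int_0^\infty e^{-\epsilon t}\log|1-e^{-t}Y|\,dt\Big].
$$
The expression in brackets tends to zero for each value of $Y$. Its absolute value is at most $C+\log(1+|Y|)$, because $(\log|1-e^u|)_-$ is integrable over $u\in\mathbb R$. So the second term tends to zero.

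By (8), $r$ is bounded, and it lies within $\mathcal A+o(1)$ of $a_-$ as $x\to+\infty$. Therefore $|a_+-a_-|\le\mathcal A$. Together with (8), this gives $\operatorname{osc}r\le3\mathcal A$. ∎

To compare $\omega$ with $\delta$, we move to the unit circle by the map $\psi(x)=(x-i)/(x+i)$. It satisfies
$$
|\psi(x)-\psi(y)|=\frac{2|x-y|}{\sqrt{(1+|x|^2)(1+|y|^2)}}.\tag{9}
$$
The map sends the standard Cauchy distribution to the uniform distribution $m$. It sends the Cauchy family to the distributions whose densities with respect to $m$ are the Poisson kernels $p_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$, for $|z|<1$ (McCullagh, 1996).

The density of $\psi(Y)$ with respect to $m$ is given by $q(\psi(x))=\pi(1+x^2)g(x)$. Put
$$
V(\zeta)=2\int\log|\zeta-\xi|\,q(\xi)\,dm(\xi).
$$
If $Y$ has a logarithmic moment, then (9) shows that $V(\psi(x))$ and $U(x)-\log(1+x^2)$ differ by a constant. Hence
$$
\omega(G)=\operatorname{osc}(\log q+V),\qquad\delta(G)=\inf_{|z|<1}\|\log q-\log p_z\|_\infty.\tag{10}
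$$

**Lemma 6.** *If $\omega=\omega(G)<\infty$, then some Cauchy density $c$ satisfies $\|\log g-\log c\|_\infty\le2(e^\omega-1)$.*

*Proof.* By (10), the function $\rho=e^{-V}/q$ lies almost everywhere in an interval $[\rho_0,\rho_1]\subset(0,\infty)$ with $\rho_1/\rho_0=e^\omega$. In particular, $q>0$ almost everywhere.

We first check that $q\in L^2(m)$. Around any point, choose an open arc $J$ with $\lambda=\int_Jq\,dm\le1/8$. For $\zeta$ in a smaller arc, the contribution to $V(\zeta)$ from outside $J$ is bounded. Jensen's inequality then gives
$$
q(\zeta)^2\le Ce^{-2V(\zeta)}\le C\int_J|\zeta-\xi|^{-4\lambda}\,\frac{q(\xi)}\lambda\,dm(\xi).
$$
The right side is integrable in $\zeta$, and finitely many of the smaller arcs cover the circle.

*The curve.* Let $q_k=\int\bar\xi^{\,k}q(\xi)\,dm(\xi)$. Define a holomorphic function $\Phi$ on the unit disc by $\Phi(0)=0$ and
$$
\Phi'(z)=\exp\Big(2\sum_{k\ge1}\frac{q_k}kz^k\Big).
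$$
The series converges absolutely on the closed disc, so $\Phi'$ is continuous and nonzero there. On the circle, $|\Phi'|=e^{-V}$ by Parseval's identity. The closed curve $\gamma(\theta)=\Phi(e^{i\theta})$ therefore satisfies $\gamma'=e^{-V}e^{i\alpha}$, where
$$
\alpha(\theta)=\theta+\frac\pi2+2\operatorname{Im}\sum_{k\ge1}\frac{q_k}ke^{ik\theta}.
$$
Comparing Fourier series shows that $\alpha$ is absolutely continuous with $\alpha'(\theta)=q(e^{i\theta})$.

The tangent direction thus increases strictly, through a total angle of $2\pi$. So $\gamma$ is a simple curve bounding a convex domain $\Omega$, and by the argument principle $\Phi$ maps the disc conformally onto $\Omega$. The outward unit normal $\nu=-ie^{i\alpha}$ satisfies $\gamma'=\rho\nu'$, which means that $\rho$ is the radius of curvature.

*Tangent discs.* Set $a=\gamma-\rho_0\nu$ and $b=\gamma-\rho_1\nu$. Then $a'=(\rho-\rho_0)\nu'$ and $b'=(\rho-\rho_1)\nu'$. Also, for the usual inner product on the plane,
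$$
\langle\nu'(\theta),\nu(\phi)\rangle=-q(e^{i\theta})\sin\big(\alpha(\theta)-\alpha(\phi)\big).
$$
As functions of $\theta$, it follows that $\langle a(\theta),\nu(\phi)\rangle$ is largest, and $\langle b(\theta),\nu(\phi)\rangle$ is smallest, at $\theta=\phi$. Hence, for all $\theta,\theta',\phi$,
$$
\langle a(\theta),\nu(\phi)\rangle+\rho_0\le\langle\gamma(\phi),\nu(\phi)\rangle\le\langle b(\theta'),\nu(\phi)\rangle+\rho_1 .
$$
These are inequalities between support functions. Writing $D(u,t)$ for the open disc with center $u$ and radius $t$, they say that
$$
D(a(\theta),\rho_0)\subset\Omega\subset D(b(\theta'),\rho_1).\tag{11}
$$
In particular, $|a(\theta)-b(\theta')|\le\rho_1-\rho_0$.

Let $w$ be the mean of $\gamma$ under the probability measure $d\alpha/(2\pi)$. Since $\nu$ has mean zero, $w$ is also the mean of $a$ and the mean of $b$. The latter gives $|w-a(\theta)|\le\rho_1-\rho_0$. The former, with convexity of $\Omega$, gives $D(u,\rho_0)\subset\Omega$ for every $u$ on the segment from $w$ to $a(\theta)$.

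*Comparison of Poisson kernels.* Fix $\zeta=e^{i\theta}$, and consider the positive harmonic function
$$
H(u)=\frac{p_{\Phi^{-1}(u)}(\zeta)}{|\Phi'(\zeta)|},\qquad u\in\Omega .
$$
As $t\downarrow0$, we have $\Phi((1-t)\zeta)=\gamma(\theta)-t|\Phi'(\zeta)|\nu(\theta)+o(t)$. At this point, the Green function of $\Omega$ with pole $u$ equals $t|\Phi'(\zeta)|H(u)+o(t)$, by conformal invariance.

Green functions increase with the domain, and for $\theta'=\theta$ both discs in (11) are tangent to the curve at $\gamma(\theta)$. Comparing with the Green functions of these discs gives
$$
H(a(\theta))\ge\frac1{\rho_0},
\qquad
H(w)\le\frac{\rho_1^2-|w-b(\theta)|^2}{\rho_1|\gamma(\theta)-w|^2}\le\frac{\rho_1}{\rho_0^2}.
$$
On the segment from $a(\theta)$ to $w$, Harnack's inequality gives $|\nabla\log H|\le2/\rho_0$. Hence $H(w)\ge\rho_0^{-1}e^{-2(\rho_1-\rho_0)/\rho_0}$.

Finally, let $z=\Phi^{-1}(w)$, which does not depend on $\zeta$. For almost every $\zeta$,
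$$
\frac{p_z(\zeta)}{q(\zeta)}=\rho(\zeta)H(w)\in\big[e^{-2(e^\omega-1)},\,e^{2\omega}\big].
$$
Since $\omega\le e^\omega-1$, the lemma follows. ∎

*Proof of the inequalities in Theorem 2.* Lemmas 5 and 6 give $\delta(G)\le2(e^{3\mathcal A(G)}-1)$, which is the lower bound.

For the upper bound, suppose $\delta(G)<d<\infty$. After an affine change of variable, $|\log q|\le d$, and in particular $Y$ has a logarithmic moment. Since $\int\log|\zeta-\xi|\,dm(\xi)=0$,
$$
V(\zeta)=2\int\log|\zeta-\xi|\,\big(q(\xi)-e^{-d}\big)\,dm(\xi)\le2(1-e^{-d})\log2\le2d .
$$
To bound $V$ from below, write $|\zeta-\psi(Y)|=2\sin(\pi T/2)$ with $T\in[0,1]$. Then $\mathbb P(T\le t)\le e^dt$, so $T$ stochastically dominates $e^{-d}T_0$, where $T_0$ is uniform on $[0,1]$. Concavity of the sine gives
$$
V(\zeta)\ge2\,\mathbb E\log\big(2e^{-d}\sin(\pi T_0/2)\big)=-2d .
$$
By Lemma 1 and (10), $\mathcal A(G)\le\omega(G)\le2d+4d$. Let $d\downarrow\delta(G)$. ∎

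### 3.3 Multivariate families

By Lemma 1, it is enough to find a regular density proportional to $\exp(-2n\,\mathbb E\log\|x-Y\|)$. We obtain one by minimizing a functional on the sphere.

*Proof of Theorem 3.* Let $\psi:\mathbb R^n\to S^n$ be inverse stereographic projection. It satisfies (9), and the uniform distribution $m$ on $S^n$ corresponds to a density proportional to $(1+|x|^2)^{-n}$. For $\zeta=\psi(x)$ and $\xi=\psi(y)$, put
$$
K(\zeta,\xi)=n\log|\zeta-\xi|+n\log\frac{\|x-y\|}{|x-y|}.
$$
The second term is bounded and symmetric, and it is continuous away from the diagonal and the pole $\psi(\infty)$. For $P=q\,m$ with $\mathrm{KL}(P\|m)<\infty$, define
$$
\mathcal E(P)=\mathrm{KL}(P\|m)+\iint K\,dP\,dP .
$$

*Bounds on the singularity.* Young's inequality $uv\le u\log_+u+e^v$, valid for $u\ge0$, gives
$$
q(\xi)\,n\log\frac1{|\zeta-\xi|}\le\frac32\Big(q(\xi)\log_+q(\xi)+|\zeta-\xi|^{-2n/3}\Big).\tag{12}
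$$
Also $\int q\log_+q\,dm\le\mathrm{KL}(P\|m)+1$. Hence $\int\big|\log|\zeta-\xi|\big|\,dP(\xi)$ is bounded in $\zeta\in S^n$, and $\mathcal E(P)$ is finite.

Let $\beta_P(t)$ be the supremum of the $P$-mass of open caps of chordal radius $t$. Integrating (12) against $dP(\zeta)\,dm(\xi)$ gives, for $t\le1$,
$$
\iint_{|\zeta-\xi|<t}n\log\frac1{|\zeta-\xi|}\,dP\,dP\le\frac32\,\beta_P(t)\big(\mathrm{KL}(P\|m)+1\big)+Ct^{n/3}.\tag{13}
$$

*Normalization.* Let $\psi(Y)$ have distribution $P$, and let $g$ be the density of $Y$. Taking $\zeta=\psi(\infty)$ in (12) shows that $Y$ has a logarithmic moment. By (9),
$$
\mathcal E(P)=\int g\log g+n\,\mathbb E\log\|Y-Y'\|+\text{constant}.
$$
Thus $\mathcal E$ and its domain are invariant under $Y\mapsto\mu+\sigma Y$.

Since $Y$ has a density, $\max_x\mathbb P(|Y-x|\le t)$ increases continuously from $0$ to $1$. We may therefore normalize $Y$ so that
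$$
\mathbb P(|Y|\le1)=\max_x\mathbb P(|Y-x|\le1)=\tfrac12 .
$$
If $|x|\le1$ and $|x-y|\ge1$, then (9) gives $|\psi(x)-\psi(y)|\ge2/\sqrt{10}>1/2$. So the preimage of a cap of radius $1/4$ either misses the unit ball at the origin or lies inside some unit ball. In both cases its mass is at most $1/2$. By (13) with $t=1/4$, every normalized $P$ satisfies
$$
\mathcal E(P)\ge\tfrac14\,\mathrm{KL}(P\|m)-C .
$$

*A minimizer.* A normalized minimizing sequence $P_j$ thus has bounded KL divergence. Along a subsequence it converges weakly to some $P$ with finite KL divergence. The densities of the $P_j$ are uniformly integrable, so $\sup_j\beta_{P_j}(t)\to0$ as $t\to0$.

By (13), the contribution of $|\zeta-\xi|<t$ to the double integral in $\mathcal E$ tends to zero with $t$, uniformly in $j$, and also for $P$. The remaining integrand is bounded and is continuous outside a $P\otimes P$-null set. Hence the double integrals converge. By lower semicontinuity of KL, $P$ minimizes $\mathcal E$.

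Lemma 2 now applies with the bounded function $V(\zeta)=2\int K(\zeta,\xi)\,dP(\xi)$. Returning to $\mathbb R^n$, we find that $(1+|x|^2)^ng(x)$ is bounded above and away from zero, and that
$$
g(x)=c_0\exp\big(-2n\,\mathbb E\log\|x-Y\|\big)
$$
for some $c_0>0$. The first fact shows that $G$ is regular and that the right side of this formula is continuous. Lemma 1 gives $\Delta=0$.

For the tail, split $\mathbb E\log(\|x-Y\|/\|x\|)$ according to whether $|Y-x|<|x|/2$. This event contributes $O(|x|^{-n})$, since $g\le C|x|^{-2n}$ there. Its complement contributes $o(1)$, by dominated convergence. Hence $\|x\|^{2n}g(x)\to c_0$. ∎

## 4 Examples attaining the bounds

We complete the proof of Theorem 2 with two scale mixtures of Cauchy distributions.

Fix $L\ge3$ and $0\le\eta\le1/2$. Let $T$ be uniform on $[-L,L]$ with probability $\eta$, and otherwise uniform on $\{-L,L\}$. Define
$$
g(x)=\mathbb E\,\frac{e^T}{\pi(x^2+e^{2T})}.
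$$
Each component is within a factor $e^L$ of the standard Cauchy density. So $G$ is regular and $\delta(G)\le L$.

Every Cauchy density $c$ satisfies $c(0)\lim_{x\to\infty}x^2c(x)\le1/\pi^2$. For $g$, the same product is at least $e^{2L}/(16\pi^2)$. Therefore
$$
L-\log4\le\delta(G)\le L.\tag{14}
$$

A centered Cauchy distribution with scale $e^t$ has potential $U(x)=\log(x^2+e^{2t})$. Writing $u=\log|x|$ and using $\mathbb ET=0$, we obtain
$$
-r(x)=\log\mathbb E\operatorname{sech}(u-T)+\mathbb E\log\cosh(u-T)-\log\pi .
$$
Since $e^{|v|}/2\le\cosh v\le e^{|v|}$, the quantity $\omega(G)$ differs by at most $2\log2$ from the oscillation of
$$
\kappa(u)=\log\mathbb E\,e^{-|u-T|}+\mathbb E|u-T| .
$$
The function $\kappa$ is even, and it is constant for $u\ge L$.

**Example 1 (Two separated scales).** Take $\eta=0$. Then $\kappa(0)=0$ and $\kappa(L)\ge L-\log2$. By Lemma 5 and (14),
$$
\mathcal A(G)\ge\frac L3-\log2\ge\frac{\delta(G)}3-\log2 .
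$$

**Example 2 (Two scales joined by a thin bridge).** Take $\eta=1/L$. For $|u|\le L$,
$$
L-\frac12\le\mathbb E|u-T|\le L,
\qquad
\frac1{4L^2}\le\mathbb E\,e^{-|u-T|}\le1 .
$$
By Lemma 1 and (14),
$$
\mathcal A(G)\le\omega(G)\le2\log L+C\le2\log\delta(G)+C .
$$

This finishes the proof of Theorem 2. The two targets are within $1/L$ of each other in total variation. Moving that much mass to intermediate scales lowers the asymmetry from order $L$ to order $\log L$.

## 5 Discussion

With one misspecified parameter, exactly symmetric logarithmic penalties occur arbitrarily close to every density on the line. With two, a regular target must be close to Cauchy for the penalties to be uniformly close to symmetric. The even case of Theorem 1 shows that joint variation is essential for this conclusion: a target can be nearly normal in total variation and still have exactly symmetric penalties along both parameter axes.

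### 5.1 Skewness and shape constraints

Theorem 1 does not contradict the location asymmetry that Buchweitz, Romano and Tibshirani observed for skewed forecasts. It shows that no hypothesis stable under small total variation perturbations can guarantee that asymmetry. A general explanation through skewness must control the density more finely. Our construction does not guarantee unimodality, and we do not know whether a log-concave density with symmetric location penalties must itself be symmetric.

### 5.2 Scope of the lower bound

The quantity $\mathcal A(G)$ is a supremum over errors of all sizes, and the proof of Lemma 5 uses extreme scale ratios. Theorem 2 makes no claim about a fixed bounded range of errors. We have also not shown that its numerical constants are optimal. In higher dimensions, Theorem 3 is an existence result for scalar changes of scale. We leave open whether each norm gives only one family.
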